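\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{conjecture}{Conjecture}
\newtheorem{remark}{Remark}

\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cY}{\mathcal Y}
\newcommand{\one}[1]{\mathbf 1\{#1\}}
\newcommand{\toprank}{\texttt{TopRank}}
\newcommand{\gramrank}{\texttt{GramRank}}

\title{Transitivity Is Hard to Exploit:\\ A Computational Barrier for Online Stochastic Ranking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online learning to rank, a learner repeatedly orders a set of items and observes clicks. We study the general click model of \toprank\ when each round offers only a few candidates from a catalog of $L$ items, so that the learner must use transitivity to order pairs it has never seen. For candidate sets of bounded size the minimax regret over $n$ rounds is $\sqrt{Ln}$ up to logarithmic factors. We prove that \textit{(a)} under the planted clique conjecture, every polynomial-time learner has regret at least $L^{2/3-\varepsilon}\sqrt n$ against adaptively chosen candidates, even with two candidates per round and a fixed click function, and \textit{(b)} a polynomial-time learner has regret $\tilde O(L^{3/4}\sqrt n)$, improving on the rate $L\sqrt n$ of testing each pair separately. The same construction shows that \textit{(c)} learning a linear order from a fixed sequence of noisy comparisons costs a polynomial-time learner $L^{4/3-\varepsilon}$ mistakes, although $O(L\log L)$ are enough with unlimited computation.
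\end{abstract}

\section{Introduction}

An online ranking system shows a list of items to a user, observes the clicks, and tries to improve the next list. Early stochastic analyses assumed a specific model of the user, such as the cascade model \cite{cascade} or the position-based model \cite{pbm}. Zoghi et al.\ \cite{zoghi} and Lattimore et al.\ \cite{toprank} showed that this is unnecessary. The model of \cite{toprank} does not even require the click probability to factor into an item effect and a position effect. Its algorithm, \toprank, treats ranking as noisy sorting and runs a sequential test for every pair of items. That paper closes by asking how structure can be exploited under such weak assumptions when the number of items $L$ is large. Li et al.\ \cite{recurrank} gave an answer for items with linear features, in a factored model.

We consider the structure that the model already has, which is that the items are linearly ordered. With a large catalog, each query makes only a few candidates available, and most pairs of items meet rarely or never. Separate tests are then of little use. If no pair is offered twice, \toprank\ concludes nothing, so its regret can be linear for order $L^2$ rounds. Yet an order has only $L\log L$ bits, and a learner that exploits transitivity needs only about $L$ rounds.

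There are good reasons to expect that transitivity can be exploited efficiently. Goldman et al.\ \cite{grs} learn an order from noiseless comparisons in polynomial time with the optimal $O(L\log L)$ mistakes. Answering a question of Abernethy \cite{abernethy}, Hazan et al.\ \cite{hks} predict adversarial comparisons in polynomial time with nearly optimal regret $\tilde O(\sqrt{Ln})$. The same regret is efficiently attainable from bandit feedback when one available item is chosen per round and each item has a fixed mean \cite{sleeping}.

We show that in the general click model it can be exploited only in part. The same is true for online noisy sorting, where the learner predicts the order of a pair and then receives an answer that is correct with probability $2/3$. The table summarizes the results, omitting logarithmic factors and the dependence on the number of candidates.

\begin{center}
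\begin{tabular}{lcc}
\toprule
 & Regret from clicks & Mistakes in noisy sorting\\
\midrule
Unlimited computation & $L^{1/2}\sqrt n$ & $L$\\
Polynomial time, lower bound (planted clique) & $L^{2/3-\varepsilon}\sqrt n$ & $L^{4/3-\varepsilon}$\\
Polynomial time, upper bound & $L^{3/4}\sqrt n$ & $L^{3/2}$\\
Each pair treated separately & $L\sqrt n$ & $L^2$\\
\bottomrule
\end{tabular}
\end{center}

The lower bounds are the main result. The difficulty is that a linear order leaves little room to hide anything. Suppose one group of items beats another, except on a planted biclique of reversed pairs. An undetectable biclique contains at most about $L$ pairs, which gives no gap. A second, disjoint biclique between the same groups would create a cycle. We arrange about $L^{2/3}$ bicliques on a grid, with time running along one diagonal and rank along the other, so that all of them are consistent with one order and each is hidden while it matters. Our second contribution is the polynomial-time algorithm for clicks. The remaining entries of the table follow from standard methods.

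The closest earlier lower bound is by Shah et al.\ \cite{bern}. They use planted clique to show that efficient estimators of comparison probabilities cannot adapt to easy instances, which does not separate the minimax rates. See \cite{survey} for a survey of computational questions in offline ranking, and \cite{bm,mwr} for efficient noisy sorting from complete or uniformly sampled comparisons. Planted problems give regret lower bounds for online local learning with many labels \cite{awasthi} and for tracking in online convex optimization \cite{assos}. Kanade and Steinke \cite{kanade} give evidence that competing with the best ordering is hard when the available sets are large and the rewards are arbitrary. Our instances have two candidates per round and satisfy the model exactly. We know of no earlier polynomial gap between the statistical and the efficient minimax rate for learning a linear order from pairwise comparisons.

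\section{Online learning to rank with changing candidates}

The catalog is $[L]=\{1,\dots,L\}$ and carries an unknown linear order, where $i\succ j$ means that $i$ is more attractive than $j$. There are at most $m$ candidates in a round and $K$ visible positions, with $2\le m\le L$ and $K\le m$. A \emph{list} of a set $X$ is a bijection $a:[|X|]\to X$, and $a^{kl}$ denotes $a$ with the items in positions $k$ and $l$ exchanged.

In each round $t\in[n]$ the environment chooses a nonempty set $X_t\subseteq[L]$ of at most $m$ candidates and a click function $v_t$. Both may depend on earlier lists and clicks. The learner sees $X_t$, chooses a list $A_t$ of $X_t$ and observes a click indicator $C_{tk}\in\{0,1\}$ for each position $k$. Given everything that precedes the clicks, $C_{tk}$ has mean $v_t(A_t,k)$. Clicks within a round may be dependent. Let $a_t^*$ list $X_t$ in decreasing order of attractiveness. The regret is
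\[
R_n=\EE\Big[\sum_{t=1}^n r_t(A_t)\Big],\qquad\text{where}\quad r_t(a)=\sum_k\big(v_t(a_t^*,k)-v_t(a,k)\big).
\]
A learner may randomize and knows $L$, $m$, $K$ and $n$. It is \emph{efficient} if its running time is polynomial in $L$ and $n$.

\section{Modeling assumptions}

We impose the four assumptions of \cite{toprank} on each candidate set. They hold for every round $t$ and every list $a$ of $X_t$. The first two say that hidden positions are not clicked and that the sorted list is best.

\begin{assumption}\label{a:zero} $v_t(a,k)=0$ for $k>K$.\end{assumption}
\begin{assumption}\label{a:opt} $r_t(a)\ge0$.\end{assumption}

The third says that a position does not gain clicks when its item is exchanged for a worse one. The fourth says that a correctly placed item is clicked least when the rest of the list is sorted too.

\begin{assumption}\label{a:swap} If $a(k)\succ a(l)$, then $v_t(a,k)\ge v_t(a^{kl},k)$.\end{assumption}
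\begin{assumption}\label{a:least} If $a(k)=a_t^*(k)$, then $v_t(a,k)\ge v_t(a_t^*,k)$.\end{assumption}

\begin{remark}
The setting of \cite{toprank} has $X_t=[L]$ and $v_t=v$. Its version of Assumption~\ref{a:swap} is stronger: the ratio of the two probabilities must be at least $\alpha(a(k))/\alpha(a(l))$ for an attractiveness function $\alpha$. Our upper bounds use only the version above. Our hard instances satisfy the stronger one.
\end{remark}

\section{Algorithm}

The algorithm, \gramrank, keeps two kinds of knowledge. The first is a relation $G_t$ of pairs settled by sequential tests, as in \toprank. Here $(i,j)\in G_t$ records the conclusion $i\succ j$. The second is a fractional order $W_t$ that extrapolates to unseen pairs. Most rounds follow $W_t$, while $G_t$ limits the cost of exploration. The matrix representation of orders is due to Hazan et al.\ \cite{hks}, and the log-determinant regularizer to Christiano \cite{christiano}; see also \cite{awasthi}.

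\paragraph{Fractional orders}
Let $h=\lceil\log_2L\rceil$. For a symmetric $2L\times2L$ matrix $Y$ put $W^Y(i,j)=hY_{i,L+j}$. Given a relation $G$, let $\cY(G)$ be the convex set of positive definite $Y$ with diagonal entries at most $2$ such that $W=W^Y$ satisfies
\[
W(i,j)\ge0,\qquad W(i,j)+W(j,i)=1,\qquad W(i,j)\le W(i,i')+W(i',j)
\]
for all distinct items, and $W(i,j)=1$ for all $(i,j)\in G$.

\paragraph{Exploration steps}
In round $t$ the algorithm computes a base list $B_t$. Call a pair of candidates \emph{open} if neither of its orientations is in $G_t$, and let $H_t$ be the graph of open pairs on $X_t$. A \emph{step} from a list $a$ is the following random operation.
\begin{enumerate}
\item Draw $(k,s,d)$ uniformly from $[m]^3$. Let $i_0,\dots,i_p$ be the lexicographically first shortest path in $H_t$ from $a(k)$ to $B_t(s)$. If $k$ or $s$ exceeds $|X_t|$, or there is no path, or $d>p$, then return $a$.
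\item Otherwise put $a_0=a$ and obtain $a_u$ from $a_{u-1}$ by exchanging items $i_{u-1}$ and $i_u$, so that $a_u(k)=i_u$. Return $a_{d-1}$ or $a_d$ according to a fair coin.
\end{enumerate}
In the second case the step \emph{compares} $i_{d-1}$ and $i_d$ at position $k$, and its \emph{gap} is $|v_t(a_d,k)-v_t(a_{d-1},k)|$. In the first case its gap is zero.

\begin{algorithm}[t]
\caption{\gramrank\ with exploration rate $\gamma\in[1/(nL),1]$}
\begin{algorithmic}[1]
\STATE $G_1\gets\emptyset$, \ $S_{0ij}\gets0$, \ $\beta\gets2\log(nL)$, \ $\eta\gets\sqrt{L/(h^2\gamma n)}$
\FOR{$t=1,\dots,n$}
\STATE Let $Y_t$ maximize $F_t(Y)=\log\det Y+\eta\sum_{i<j}S_{t-1,ij}W^Y(i,j)$ over $\cY(G_t)$, and let $W_t=W^{Y_t}$
\STATE Find a list $B_t$ of $X_t$ with $W_t(B_t(k),B_t(l))\ge1/(2m)$ for all $k<l$
\STATE With probability $1-\gamma$ let $A_t=B_t$. Otherwise \emph{explore}: draw $M$ with $\PP(M=u)=2^{-u}$ for $u\ge1$, and obtain $A_t$ from $B_t$ by $M$ successive steps
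\STATE Show $A_t$, observe the clicks, and set $U_{tij}\gets0$ for all $i,j$
\IF{the round explores and its last step compares $i=A_t(k)$ with $j$ at position $k$}
\STATE $U_{tij}\gets C_{tk}$ and $U_{tji}\gets-C_{tk}$
\ENDIF
\STATE $S_{tij}\gets\sum_{u\le t}U_{uij}$ and $N_{tij}\gets\sum_{u\le t}|U_{uij}|$ for all $i,j$
\STATE $G_{t+1}\gets G_t\cup\{(i,j):N_{tij}>0\text{ and }S_{tij}\ge\sqrt{2\beta N_{tij}}\}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

If $G_t$ ever contains a cycle, the algorithm stops updating and plays arbitrarily. Lemma~\ref{l:defined} shows that it is well defined otherwise.

\paragraph{Illustration}
Suppose $B_t=(1,2,3)$ and only the pair $(1,3)$ is settled, so that $H_t$ is the path $1,2,3$. A step from $B_t$ that draws $(k,s,d)=(1,3,2)$ returns $(2,1,3)$ or $(3,1,2)$ and compares items $2$ and $3$ in the first position. Paths are needed because an exploratory list may be poor for a reason that no single exchange of an open pair reveals. The geometric number of steps ensures that every list the algorithm shows is, with comparable probability, the starting point of a comparison.

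\section{Regret analysis}

\begin{theorem}\label{t:upper}
Under Assumptions~\ref{a:zero}--\ref{a:least}, the regret of \gramrank\ satisfies
\[
R_n\le m+32m^4h\sqrt{Ln/\gamma}+\min\big\{m\gamma n,\ 8m^3L\sqrt{\beta\gamma n}\big\}.
\]
\end{theorem}

The choices $\gamma=L^{-1/2}$ and, for $n\ge L$, $\gamma=(L/n)^{1/3}$ give respectively
\[
R_n=O\big(m^4L^{3/4}\sqrt n\,\log(nL)\big)\qquad\text{and}\qquad R_n=O\big(m^4L^{1/3}n^{2/3}\log L\big).
\]
For fixed $m$, the second bound makes the average regret small after $\tilde O(L)$ rounds. The proof charges the regret of the base lists to the prediction error of $W_t$, and the regret of exploration to the test statistics, which stop growing once a pair is settled.

We first record that the objective is strongly concave. Write $\|D\|_\infty$ for the largest absolute entry of a symmetric matrix $D$. The second derivative of $\log\det$ at $Y$ in direction $D$ is $-\|Y^{-1/2}DY^{-1/2}\|_F^2$, and $|D_{uv}|\le\sqrt{Y_{uu}Y_{vv}}\,\|Y^{-1/2}DY^{-1/2}\|_F$. On $\cY(G_t)$ the second derivative is therefore at most $-\|D\|_\infty^2/4$, and
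\begin{equation}\label{e:concave}
F_t(Y)\le F_t(Y_t)-\tfrac18\|Y-Y_t\|_\infty^2\qquad\text{for all }Y\in\cY(G_t).
\end{equation}

\begin{lemma}\label{l:defined}
\textit{(a)} If a linear order $\succ$ contains $G$, there is $Y^*\in\cY(G)$ with $\log\det Y^*\ge0$ and $W^{Y^*}(i,j)=\one{i\succ j}$. \textit{(b)} If $G_t$ is acyclic, then $Y_t$ exists and $B_t$ can be found in polynomial time.
\end{lemma}

\begin{proof}
(a) Give the items distinct $h$-bit codes, with lexicographically larger codes for better items. Take orthonormal vectors $e_w$ indexed by binary strings of length less than $h$. Let $\phi_i$ be $h^{-1/2}$ times the sum of those $e_w$ for which $w1$ is a prefix of the code of $i$. Define $\psi_i$ in the same way with $w0$. These vectors have norm at most one and $h\langle\phi_i,\psi_j\rangle=\one{i\succ j}$. Let $Y^*$ be the identity plus the Gram matrix of $\phi_1,\dots,\phi_L,\psi_1,\dots,\psi_L$.

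(b) The set $\cY(G_t)$ is bounded, it is nonempty by (a), and $F_t$ tends to $-\infty$ at singular matrices. So $Y_t$ exists. Comparison with the matrix in (a) gives $\log\det Y_t\ge-2\eta n$, so its least eigenvalue is at least $2^{-\mathrm{poly}(L,n)}$. The other constraints are linear with small integer coefficients. The ellipsoid method thus finds a near-maximizer in polynomial time, and by \eqref{e:concave} we obtain $\hat W$ with $|\hat W-W_t|\le1/(4m)$ entrywise.

Draw an arc $i\to j$ between candidates when $\hat W(j,i)<3/(4m)$, which implies $W_t(j,i)<1/m$. A cycle $i_1\to\dots\to i_p\to i_1$ with $p\le m$ would give
\[
1=W_t(i_1,i_p)+W_t(i_p,i_1)\le W_t(i_1,i_p)+\sum_{u<p}W_t(i_{u+1},i_u)<p/m,
\]
which is impossible. Let $B_t$ be a topological order. For $k<l$ there is no arc from $B_t(l)$ to $B_t(k)$, so $W_t(B_t(k),B_t(l))\ge1/(2m)$.
\end{proof}

Truncating $M$ at $\lceil2\log_2(2n)\rceil$ changes the regret by at most $m$ and makes the worst-case running time polynomial.

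If round $t$ explores and its last step compares two items, call them $I_t\succ J_t$. Let $\Delta_t$ be the gap of that step, and put $U_t=U_{tI_tJ_t}$ and $w_t=W_t(J_t,I_t)$. In other rounds put $\Delta_t=U_t=w_t=0$. Conditionally on everything before the last coin, Assumption~\ref{a:swap} gives
\begin{equation}\label{e:signal}
\PP(U_t=1)-\PP(U_t=-1)=\Delta_t/2\ge0.
\end{equation}
Call $G_t$ \emph{correct} if it is contained in the true order. Let $\tau$ be the last round $t\le n$ in which $G_t$ is correct. The event $t\le\tau$ is determined before round $t$. Write $\EE_t$ for expectation given the past, $X_t$ and $v_t$.

\begin{lemma}\label{l:tests}
$\PP(\tau<n)\le1/n$ and $\EE\sum_{t\le\tau}U_t\le2L\sqrt{\beta\gamma n}$.
\end{lemma}

\begin{proof}
Let $j\succ i$ and $\lambda\ge0$. By \eqref{e:signal} and $\cosh\lambda\le e^{\lambda^2/2}$, the process $\exp(\lambda S_{tij}-\lambda^2N_{tij}/2)$ is a supermartingale. If $(i,j)$ is added when $N_{tij}=N$, the process with $\lambda=\sqrt{2\beta/N}$ has reached $e^\beta$. The maximal inequality and a union bound over pairs and $N\in[n]$ give $\PP(\tau<n)\le nL^2e^{-\beta}=1/n$.

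A pair is compared only while it is open. Hence $S_{tij}\le1+\sqrt{2\beta N_{tij}}$, and $S_{tij}=0$ if $N_{tij}=0$. In both cases $S_{tij}\le2\sqrt{2\beta N_{tij}}$. By Cauchy--Schwarz,
\[
\sum_{t\le\tau}U_t=\sum_{i\succ j}S_{\tau ij}\le2L\sqrt{\beta\textstyle\sum_t|U_t|}.
\]
The claim follows from Jensen's inequality and $\EE\sum_t|U_t|\le\gamma n$.
\end{proof}

\begin{lemma}\label{l:ftrl}
$\EE\sum_{t\le\tau}U_tw_t\le4h\sqrt{L\gamma n}$.
\end{lemma}

\begin{proof}
Let $f_t(Y)=\sum_{i<j}U_{tij}W^Y(i,j)$, so that $F_{t+1}=F_t+\eta f_t$. We have $f_t(Y)-f_t(Y_t)\le h|U_t|\|Y-Y_t\|_\infty$. Together with \eqref{e:concave}, this shows that for $t\le\tau$ and $Y\in\cY(G_t)$,
\[
F_{t+1}(Y)\le F_t(Y_t)+\eta f_t(Y_t)+2\eta^2h^2|U_t|.
\]
The sets $\cY(G_t)$ decrease, and $\cY(G_\tau)$ contains the matrix $Y^*$ of the true order. Apply the display to $Y_{t+1}$ for $t<\tau$ and to $Y^*$ for $t=\tau$, and add. Hadamard's inequality gives $F_1(Y_1)\le2L$, and $F_{\tau+1}(Y^*)\ge\eta\sum_{t\le\tau}f_t(Y^*)$. Since $f_t(Y^*)-f_t(Y_t)=U_tw_t$,
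\[
\sum_{t\le\tau}U_tw_t\le\frac{2L}\eta+2\eta h^2\sum_t|U_t|.
\]
Take expectations and substitute $\eta$.
\end{proof}

The next lemma connects these two sums to the regret.

\begin{lemma}\label{l:regret}
If $G_t$ is correct, then
\[
\textit{(a)}\ \ \gamma\,r_t(B_t)\le4m^4\,\EE_t[\Delta_tw_t]\qquad\text{and}\qquad
\textit{(b)}\ \ \EE_t\big[\one{t\text{ explores}}\,r_t(A_t)\big]\le2m^3\,\EE_t[\Delta_t].
\]
\end{lemma}

\begin{proof}
If $(i,j)\in G_t$, then $W_t(j,i)=0$, so $B_t$ does not put $j$ before $i$. Thus every pair that $B_t$ and $a_t^*$ order differently is open.

(a) Call an item \emph{safe} for position $k$ if it is among the $k$ best candidates. If $a(k)$ is safe, then $v_t(a,k)\ge v_t(a_t^*,k)$. To see this, exchange $a(k)$ with $a_t^*(k)$ and use Assumptions~\ref{a:swap} and \ref{a:least}. So only positions with an unsafe item contribute positively to $r_t(B_t)$.

Let $k$ be such a position. The first $k-1$ positions cannot hold all $k$ safe items, so one of them is at a position $l>k$. The pair $B_t(l)\succ B_t(k)$ is misordered and hence open. A step from $B_t$ that draws $(k,l,1)$ compares this pair, with gap
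\[
v_t(B_t^{kl},k)-v_t(B_t,k)\ge v_t(a_t^*,k)-v_t(B_t,k)
\]
and with $w_t\ge1/(2m)$. The round consists of exactly this step with probability $\gamma/(2m^3)$. These events are disjoint for different $k$, and summing proves (a).

(b) Exchanging an open pair does not change which component of $H_t$ is represented at any position. Bubble sort turns $B_t$ into $a_t^*$ by such exchanges, and steps use only such exchanges. So if $a$ is reachable from $B_t$ by steps, then $a(k)$ and $a_t^*(k)$ are connected in $H_t$ for every $k$.

Fix such an $a$ and a position $k$. Choose $s$ with $B_t(s)=a_t^*(k)$, and let $a_0,\dots,a_p$ be the lists in the definition of a step. Then $p<m$, and Assumption~\ref{a:least} gives
\[
v_t(a_t^*,k)-v_t(a,k)\le v_t(a_p,k)-v_t(a_0,k)\le\sum_{d=1}^p|v_t(a_d,k)-v_t(a_{d-1},k)|.
\]
The terms are the gaps of the draws $(k,s,d)$. Summing over $k$ shows that $r_t(a)$ is at most $m^3$ times the expected gap of a step from $a$. Finally, $M\ge2$ has probability $1/2$, and given this event $M-1$ has the law of $M$. The last step then starts from a list with the same law as the list shown in an exploration round. This proves (b).
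\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:upper}]
By Lemma~\ref{l:tests}, the rounds after $\tau$ contribute at most $m$. By Lemma~\ref{l:regret}(a), \eqref{e:signal} and Lemma~\ref{l:ftrl}, the rounds up to $\tau$ that do not explore contribute at most
\[
\frac{4m^4}\gamma\,\EE\sum_{t\le\tau}\Delta_tw_t=\frac{8m^4}\gamma\,\EE\sum_{t\le\tau}U_tw_t\le32m^4h\sqrt{Ln/\gamma}.
\]
The remaining rounds contribute at most $m\gamma n$. By Lemma~\ref{l:regret}(b), \eqref{e:signal} and Lemma~\ref{l:tests}, they also contribute at most $4m^3\,\EE\sum_{t\le\tau}U_t\le8m^3L\sqrt{\beta\gamma n}$.
\end{proof}

Without a limit on computation one can run exponential weights over all $L!$ orders. The proof of the following bound is in Appendix~\ref{s:exp4}.

\begin{theorem}\label{t:stat}
Under Assumptions~\ref{a:zero}--\ref{a:least}, there is a learner with $R_n\le K\sqrt{2mnL\log L}$.
\end{theorem}

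For fixed $m$ and $n\ge L$ this is optimal up to the logarithm, because the model contains $\lfloor L/2\rfloor$ independent two-armed bandits.

\section{Computational lower bound}

Let $G(N,1/2,k)$ be a uniformly random graph on $N$ vertices with a clique added on $k$ uniformly chosen vertices. We use the planted clique conjecture \cite{jerrum,bbh} in its form for circuits.

\begin{conjecture}\label{c:pc}
Fix $\kappa,C>0$. The probabilities that a circuit of size at most $N^C$ accepts $G(N,1/2,k)$ and $G(N,1/2,0)$ differ by $o(1)$ as $N\to\infty$, uniformly over the circuit and over $k\le N^{1/2-\kappa}$.
\end{conjecture}

\begin{theorem}\label{t:lower}
Assume Conjecture~\ref{c:pc}, and fix $m$, $K$, $\varepsilon>0$ and $C\ge3$. For every efficient learner, all sufficiently large $L$ and all $L^3\le n\le L^C$, there is an environment satisfying Assumptions~\ref{a:zero}--\ref{a:least} in which
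\[
R_n\ge L^{2/3-\varepsilon}\sqrt n.
\]
It offers at most two candidates per round, and its click function does not depend on time.
\end{theorem}

The ratio to the bound of Theorem~\ref{t:stat} is $L^{1/6-\varepsilon}$ up to a logarithmic factor. Since $C$ is arbitrary, the theorem also excludes an efficient learner with regret $\tilde O(\sqrt{Ln})+\mathrm{poly}(L)$. Only the first position is ever clicked in the hard instances. If its click probability depended on the first item alone, as in the cascade and position-based models, they would be stochastic sleeping bandits and easy to solve \cite{sleeping}. The barrier comes from letting it depend on the other candidate.

We may assume $\varepsilon<1/6$, and it suffices to prove the bound with $2\varepsilon$ in place of $\varepsilon$. Put
\[
g=\lceil L^{1/3+\varepsilon}\rceil,\qquad c=\lfloor L/(2g)\rfloor,\qquad\delta=1/g.
\]
For large $L$ we have $\delta\le c^{-1/2-\varepsilon}$ and $L^2/5\le g^2c^2\le L^2/4$, and both $L$ and $n$ are polynomial in $c$.

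\paragraph{The order}
Choose disjoint groups $V_1,\dots,V_g$ of \emph{incumbents} and $V'_1,\dots,V'_g$ of \emph{challengers}, each of size $c$. Leftover items are not used. There is one \emph{phase} for each $(x,y)\in[g]^2$, and the phases take place in lexicographic order. In phase $(x,y)$, every item of $V_x\cup V'_y$ is \emph{marked} with probability $\delta$, independently of all other marks. An item is \emph{alive} in a phase if it was not marked in any earlier phase.

An item that is first marked in phase $(x,y)$ receives the height
\[
y-x-\tfrac13\ \text{ if it is an incumbent},\qquad y-x+\tfrac13\ \text{ if it is a challenger}.
\]
Incumbents that are never marked have height $+\infty$, and all remaining items have height $-\infty$. The order $\succ$ is by decreasing height, with ties broken by index.

\begin{lemma}\label{l:grid}
Let $i\in V_x$ and $j\in V'_y$ be alive in phase $(x,y)$. Then $j\succ i$ if and only if both are marked in this phase.
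\end{lemma}

\begin{proof}
Let $z=y-x$. If $i$ is marked now, its height is $z-1/3$. Otherwise it is first marked in a phase $(x,y')$ with $y'>y$, or never, and its height is at least $z+2/3$. If $j$ is marked now, its height is $z+1/3$. Otherwise it is first marked in a phase $(x',y)$ with $x'>x$, or never, and its height is at most $z-2/3$. Compare the four cases.
\end{proof}

Thus the comparisons made in a phase depend only on the fresh marks of that phase, although one order explains all $g^2$ phases.

\paragraph{The environment}
Let
\[
b=\lfloor\sqrt n/(gL)\rfloor,\qquad\theta=1/(8b+2),\qquad T=g^2b^2.
\]
For large $L$ we have $b\ge1$. For an incumbent $i$ and a challenger $j$, define
\[
v((i,j),1)=\tfrac12,\qquad
v((j,i),1)=\begin{cases}\frac12+\theta&\text{if }j\succ i,\\ \frac12-\theta&\text{if }i\succ j.\end{cases}
\]
All other click probabilities are zero. Assumptions~\ref{a:zero}--\ref{a:least} hold on each such pair, and the wrong list has regret $\theta$. The stronger assumption of \cite{toprank} holds for any $\alpha$ that induces $\succ$ and takes values in $[1/2,1/2+\theta]$.

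In phase $(x,y)$ the environment goes through the pairs $(i,j)\in V_x\times V'_y$ in a fixed order and runs a \emph{trial} for each pair of alive items. A trial offers $\{i,j\}$ repeatedly and keeps a counter that starts at zero. Whenever the learner puts $j$ first, the counter increases by one after a click and decreases by one otherwise. The trial ends when the counter reaches $\pm b$, or after $T$ rounds. All trials together take at most $g^2c^2T\le n$ rounds. The rounds left at the end offer a single item. Repeating an instance until the learner pays to inspect it is an idea from apple tasting \cite{apple}.

We may draw in advance the clicks that $j$ will receive in a trial, cutting the sequence off when the counter reaches $\pm b$ or its length reaches $T$. Call this sequence the \emph{tape}. Let $P_+$ and $P_-$ be its laws for the click probabilities $1/2+\theta$ and $1/2-\theta$. The stopping rule ensures that a whole tape can be generated from one noisy bit, by a rejection kernel as in \cite{hwx,bbh}.

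\begin{lemma}\label{l:tape}
We have $P_-/2\le P_+\le2P_-$. There is a sampler with polynomial expected running time that maps the bit $1$ to a tape with law $P_+$, and a fair random bit to a tape with law $P_-$.
\end{lemma}

\begin{proof}
A tape with final counter $z$ has likelihood ratio $P_+/P_-=\rho^z$, where $\rho=(1+2\theta)/(1-2\theta)=1+1/(2b)$. Since $|z|\le b$ and $\rho^b\le e^{1/2}<2$, the first claim holds. On input $1$, sample from $P_+$. On input $0$, sample from $P_-$, accept with probability $1-\rho^z/2$, and repeat until acceptance. Each attempt succeeds with probability $1/2$ and the output has law $2P_--P_+$. A fair input therefore gives $P_-$.
\end{proof}

\paragraph{The reduction}
Call two distributions \emph{indistinguishable} if every randomized circuit of size polynomial in $c$ accepts them with probabilities that differ by $o(1)$, uniformly for each polynomial size bound. Randomness does not help a circuit, since its coins can be fixed. We approximate biased coins and truncate rejection loops with total error $o(1)$, and do not mention this again.

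Let $\cB(c,\delta)$ be the law of the following $c\times c$ binary matrix. Mark each row and each column independently with probability $\delta$. An entry is $1$ if its row and column are both marked, and is an independent fair bit otherwise. This is an off-diagonal block of the adjacency matrix of $G(2c,1/2,k)$ with $k\sim\mathrm{Binomial}(2c,\delta)$. By Markov's inequality and Conjecture~\ref{c:pc}, it is indistinguishable from a uniform matrix whenever $\delta\le c^{-1/2-\kappa}$ for a fixed $\kappa>0$.

The next lemma says that the rest of the matrix does not help an efficient learner to decide whether a given entry is planted.

\begin{lemma}\label{l:entry}
Fix an entry of a matrix with law $\cB(c,\delta)$. Let $\cD_1$ be the law of the other entries given that its row and column are both marked, and $\cD_0$ their law given that neither is marked. Under Conjecture~\ref{c:pc}, $\cD_0$ and $\cD_1$ are indistinguishable.
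\end{lemma}

\begin{proof}
Let the entry be $(1,1)$, and call the rest of the first row and column the border. We show that both laws are indistinguishable from uniform. For $\cD_0$ this is immediate, because it is $\cB(c-1,\delta)$ with a border of independent fair bits.

For $\cD_1$ we pass to the neighborhood of the planted vertices, as in \cite{aks}. Call a row or column other than the first a \emph{line}. Each line has one border bit, which is $1$ if the line is marked and fair otherwise. So the border bits are independent with mean $(1+\delta)/2$. Given the border, lines with bit $0$ are unmarked, and lines with bit $1$ are marked independently with probability $\delta'=2\delta/(1+\delta)$.

We can therefore sample $\cD_1$ as follows. Take a matrix from $\cB(c-1,\delta')$, attach an independent border with mean $(1+\delta)/2$, and resample as fair bits all interior entries of lines with border bit $0$. Applied to a uniform matrix, this procedure gives a uniform interior that is independent of the border. By Pinsker's inequality the border is within total variation distance $\delta\sqrt c=o(1)$ of uniform. Since $\cB(c-1,\delta')$ is indistinguishable from uniform, so is $\cD_1$.
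\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:lower}]
We bound the regret averaged over the marks. Fix a phase $(x,y)$ and a pair $(i,j)\in V_x\times V'_y$. Let $E_0$ be the event that both items are alive in this phase and neither is marked in it. Let $E_1$ be the event that both are alive and both are marked in it. Each item takes part in $g$ phases and $(1-1/g)^{2g}\ge1/16$, so
\begin{equation}\label{e:events}
\PP(E_0)\ge1/16\qquad\text{and}\qquad\PP(E_1)\ge\delta^2/16.
\end{equation}
Let $N$ be the number of rounds of the trial of $(i,j)$ in which $j$ is put first. Say that the learner \emph{gives up} if the trial lasts $T$ rounds and $N\le b^2/8$. Let $q$ be the probability of giving up conditionally on $E_0$.

\emph{The regret on $E_0$.} By Lemma~\ref{l:grid} we have $i\succ j$. The tape has law $P_-$ and the trial has regret $\theta N$. Over the first $b^2/8$ entries of the tape, the mean of the counter moves by at most $2\theta b^2/8\le b/32$. By Kolmogorov's inequality, the counter reaches $\pm b$ within these entries with probability at most $(b^2/8)/(31b/32)^2<1/4$. If this does not happen and the learner does not give up, then $N>b^2/8$. The conditional expected regret of the trial is therefore at least
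\begin{equation}\label{e:null}
\theta\,\frac{b^2}8\Big(\frac34-q\Big).
\end{equation}

\emph{The regret on $E_1$.} Consider the following circuit, whose input is a matrix indexed by $V_x\times V'_y$ with entry $(i,j)$ erased.
\begin{enumerate}
\item Draw the marks of all earlier phases, leaving $i$ and $j$ unmarked, and run the learner through those phases. By Lemma~\ref{l:grid} this needs no later marks.
\item Run the trials of phase $(x,y)$ that precede $(i,j)$. Generate each tape from the corresponding input entry by Lemma~\ref{l:tape}. Which items are alive is already known from the first stage.
\item Run the trial of $(i,j)$ with an independent tape from $P_-$. Accept if the learner gives up.
\end{enumerate}
Clicks on incumbents are simulated by fair coins. The size of the circuit is bounded by one polynomial in $c$ for all pairs, phases and horizons under consideration.

On input $\cD_0$ the circuit reproduces the interaction conditioned on $E_0$, so it accepts with probability $q$. By Lemma~\ref{l:entry} it accepts $\cD_1$ with probability at least $q-o(1)$. On input $\cD_1$ it reproduces the interaction conditioned on $E_1$, except that the last tape has law $P_-$ instead of $P_+$. Since $P_+\ge P_-/2$, the learner gives up with probability at least $q/2-o(1)$ conditionally on $E_1$. In that case it shows the wrong list in at least $T-b^2/8\ge T/2$ rounds. The conditional expected regret of the trial is at least
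\begin{equation}\label{e:planted}
\theta\,\frac T2\Big(\frac q2-o(1)\Big).
\end{equation}

\emph{Summing over trials.} Combine \eqref{e:events}, \eqref{e:null} and \eqref{e:planted}, using $\delta^2T=b^2$ and $\theta\ge1/(10b)$. Whatever the value of $q$, for large $L$ the pair contributes expected regret at least
\[
\frac{\theta b^2}{16}\Big(\frac3{32}-\frac q8+\frac q4-o(1)\Big)\ge\frac b{2000}.
\]
There are $g^2c^2\ge L^2/5$ pairs, and $b\ge\sqrt n/(2gL)$. The regret averaged over the marks is thus at least $L\sqrt n/(20000g)$, which exceeds $L^{2/3-2\varepsilon}\sqrt n$ for large $L$. Some fixed choice of marks attains at least the average.
\end{proof}

\paragraph{Noisy sorting}
The construction also gives a barrier in a problem with neither bandit feedback nor an adaptive environment. In \emph{online noisy sorting}, an order on $[L]$ and a sequence of distinct pairs are fixed in advance. The pairs are revealed one at a time. The learner predicts which item is better and then receives an answer that is correct with probability $2/3$, independently of the past. A \emph{mistake} is a prediction that disagrees with the order. The following is proved in Appendix~\ref{s:sorting}.

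\begin{theorem}\label{t:sorting}
In online noisy sorting, the worst-case expected number of mistakes is
\begin{enumerate}
\item[(a)] at most $18L\log L$ for some learner;
\item[(b)] $O(L^{3/2}\log L)$ for some polynomial-time learner;
\item[(c)] at least $L^{4/3-\varepsilon}$ for every polynomial-time learner, every $\varepsilon>0$ and all large $L$, assuming Conjecture~\ref{c:pc}.
\end{enumerate}
\end{theorem}

\section{Conclusions}

When the candidates change from round to round, a general click model has the same statistical dependence on the catalog size as a model with one fixed mean per item. Under the planted clique conjecture its computational cost is polynomially higher. The best exponent of $L$ for efficient learners lies between $2/3$ and $3/4$, strictly above the statistical exponent $1/2$ and strictly below the exponent $1$ of separate tests.

We have not determined this exponent, nor the corresponding one for noisy sorting. Theorem~\ref{t:lower} uses an environment that withdraws a pair in response to clicks, and we do not know whether a regret gap remains for candidate sets fixed in advance. The dependence on $m$ in Theorem~\ref{t:upper} is unlikely to be optimal, and the convex program in \gramrank\ is too large for practical catalogs. Finally, our results do not address the minimax dependence on $K$ when all items are always available.

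\appendix

\section{Proof of Theorem~\ref{t:stat}}\label{s:exp4}

We use the slate version of Exp4 \cite{exp4,slate}. Assumption~\ref{a:least} makes its estimates optimistic for the true order, which is all that the analysis needs. Sums over $k$ run up to $\min\{K,|X_t|\}$.

For an order $\pi$ on $[L]$, let $a_t^\pi$ be the list of $X_t$ sorted by $\pi$. Draw $\pi$ with probability $\mu_t(\pi)\propto\exp(-\lambda\sum_{u<t}\hat\ell_u(\pi))$ and show $A_t=a_t^\pi$. With $p_{tk}(i)=\mu_t\{\pi:a_t^\pi(k)=i\}$, define
\[
\hat\ell_t(\pi)=\sum_k\frac{\one{a_t^\pi(k)=A_t(k)}\,(1-C_{tk})}{p_{tk}(A_t(k))}.
\]
These losses are nonnegative, so the standard bound for exponential weights gives, for the true order $\pi^*$,
\[
\sum_t\Big(\sum_\pi\mu_t(\pi)\hat\ell_t(\pi)-\hat\ell_t(\pi^*)\Big)\le\frac{\log L!}\lambda+\frac\lambda2\sum_t\sum_\pi\mu_t(\pi)\hat\ell_t(\pi)^2.
\]
We have $\sum_\pi\mu_t(\pi)\hat\ell_t(\pi)=\sum_k(1-C_{tk})$. By Assumption~\ref{a:least},
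\[
\EE_t\hat\ell_t(\pi^*)=\sum_k\EE_t\big[1-v_t(A_t,k)\mid A_t(k)=a_t^*(k)\big]\le\sum_k\big(1-v_t(a_t^*,k)\big).
\]
The left side of the exponential weights bound therefore has expectation at least $R_n$. By Cauchy--Schwarz, $\sum_\pi\mu_t(\pi)\hat\ell_t(\pi)^2\le K\sum_k1/p_{tk}(A_t(k))$, whose expectation is at most $K^2m$. Hence $R_n\le(L\log L)/\lambda+\lambda K^2mn/2$. Optimizing $\lambda$ completes the proof.

\section{Proof of Theorem~\ref{t:sorting}}\label{s:sorting}

(a) Start from the uniform prior on orders and predict with the posterior majority. Suppose that posterior mass $w$ disagrees with the true order on the current pair. The expected increase in the log posterior probability of the true order is the relative entropy between Bernoulli distributions with means $2/3$ and $(2-w)/3$. By Pinsker's inequality this is at least $2w^2/9$. A mistake requires $w\ge1/2$, and then the expected increase is at least $1/18$. The total increase is at most $\log L!\le L\log L$.

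(b) This follows from \cite{hks}, and also from Lemma~\ref{l:ftrl}. Keep $G_t=\emptyset$, let $U_{tij}=-U_{tji}\in\{-1,1\}$ encode the noisy answer on the current pair, and take $\gamma=1$ and $n=L^2$. From an approximation of $W_t$, predict an orientation $(i,j)$ with $W_t(i,j)\ge1/4$. A mistake implies $w_t\ge1/4$, and $U_t$ has conditional mean $1/3$. The proof of Lemma~\ref{l:ftrl} applies unchanged and bounds the expected number of mistakes by $12\,\EE\sum_tU_tw_t\le48hL^{3/2}$.

(c) Use the marks, phases and order of Section~6, and present each pair of alive items once in its phase. The sequence is determined by the marks and does not depend on the learner. Given a matrix entry $Z\in\{0,1\}$, announce that the challenger is better with probability $2Z/3$. The announcement has probability $2/3$ if $Z=1$ and $1/3$ if $Z$ is a fair bit. By Lemma~\ref{l:grid} this simulates the noisy answers exactly.

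Fix a pair, define $E_0$ and $E_1$ as in the proof of Theorem~\ref{t:lower}, and let $q$ be the probability of predicting the incumbent conditionally on $E_0$. The prediction is made before the answer for this pair is seen. A circuit can thus simulate it from the other entries, as in the first two stages of the circuit in that proof. By Lemma~\ref{l:entry}, the incumbent is predicted with probability at least $q-o(1)$ conditionally on $E_1$. By \eqref{e:events}, the probability of a mistake on this pair is at least
\[
\frac{1-q}{16}+\frac{\delta^2(q-o(1))}{16}\ge\frac{\delta^2(1-o(1))}{16}.
\]
Summing over the $g^2c^2$ pairs gives $\Omega(c^2)=\Omega(L^{4/3-2\varepsilon})$ expected mistakes. Some fixed choice of marks attains at least this average, and $\varepsilon$ is arbitrary.

\end{document}
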